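\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\minimize}{minimize}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Text}{T_{\mathrm{ex}}}

\title{On the Total Variation Flow in Higher Dimensions: Universal Reachability and Sharp Non-Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

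\begin{document}

\maketitle

\begin{abstract}
The Rudin-Osher-Fatemi (ROF) minimizer with datum $f$ and parameter $\alpha$ minimizes all convex integral functionals over the set $f-\alpha\partial J(0)$, which is a ball in Meyer's norm. In dimension one the total variation flow arrives at the same element at time $\alpha$. We prove that in every dimension $d\ge2$, for the isotropic total variation and for every anisotropy, the values at time $\alpha$ of the flows attaining $f$ in Meyer's norm are dense in the whole ball. More generally, a curve in $L^d$ is a uniform limit, in Meyer's norm, of flows with the same initial value if and only if it is $1$-Lipschitz in that norm. These flows are strong solutions for $t>0$ and satisfy $\norm{u(t)}_{L^1}=\mathcal{O}(1/t)$. The rate is sharp, since $o(1/t)$ implies uniqueness. It follows that no multiple of Meyer's norm bounds the extinction time, either for smooth data or uniformly on pixel grids. The density result extends to regularized flows such as the time-dependent minimal surface equation.
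\end{abstract}

\section{Introduction}\label{sec:intro}
There are two classical ways of smoothing an image by means of the total variation. One can solve the Rudin-Osher-Fatemi (ROF) problem \cite{ROF}, or one can run the total variation flow \cite{ABCM}. The first is an implicit Euler step for the second, and in dimension one they give the same result. This article determines how far apart they can be in higher dimensions.

\paragraph{Two filters and Meyer's norm} Let $\Omega\subset\R^d$ be a bounded, connected Lipschitz domain. Let $\gamma$ be a norm on $\R^d$, with dual norm $\gamma^\circ$ and Wulff shape $W=\{\gamma^\circ\le1\}$. The total variation of $u\in L^2(\Omega)$ is
\begin{equation}\label{eq:J}
	J(u)=\sup_{H\in\cB}\int_\Omega u\dv H\,dx,\qquad \cB=\left\{H\in C_c^\infty(\Omega,\R^d)\,\middle|\,H(\Omega)\subset W\right\}.
\end{equation}
The choices $\gamma=\abs{\cdot}_2$ and $\gamma=\abs{\cdot}_1$ give the isotropic and the rectilinear model. For $f\in L^2(\Omega)$ and $\alpha>0$ we write $P_\alpha f$ for the solution of
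\begin{equation}\label{eq:P}
	\minimize_{u\in L^2(\Omega)}\quad\frac12\norm{u-f}_{L^2}^2+\alpha J(u).\tag{P}
\end{equation}
By $(S_t)$ we denote the contraction semigroup on $L^2(\Omega)$ generated by
\begin{equation}\label{eq:F}
	u'(t)\in-\partial J(u(t)).\tag{F}
\end{equation}
In the isotropic case \eqref{eq:F} is the Neumann problem for $\partial_tu=\dv(Du/\abs{Du})$. The set $\partial J(0)$ is the unit ball of
\[
	\norm{g}_*=\sup\left\{\int_\Omega g\zeta\,dx\,\middle|\,\zeta\in L^2(\Omega),\ J(\zeta)\le1\right\}\in[0,\infty],
\]
the norm proposed by Meyer \cite{Meyer} for measuring texture and noise.

\paragraph{Universal minimality} Both $P_\alpha f$ and $S_\alpha f$ lie in the ball $f-\alpha\partial J(0)$. The ROF minimizer has a distinguished position there:
\begin{equation}\label{eq:um}
	\int_\Omega\varphi(P_\alpha f)\,dx\le\int_\Omega\varphi(g)\,dx
\end{equation}
for all $g\in f-\alpha\partial J(0)$ and all convex $\varphi:\R\to\R$. This is \cite[Thm.~4.46]{Scherzer} in the isotropic case. Kirisits and Setterqvist \cite[Thm.~8.5]{KS} proved it in rectilinear anisotropy, building on a result for graphs \cite{KSSa}. They also point out that in dimension one their estimates apply to the flow, because then $S_\alpha=P_\alpha$, see \cite{BCNO,Steidl} and \cite[Thm.~4.38]{Scherzer}.

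For $d\ge2$ the two filters still agree on radial data \cite{Jalalzai} and under the sufficient conditions of \cite{BBCN,LMM}. Examples in which they differ are given in \cite{Jalalzai,KSSa}. These examples leave open whether the flow obeys an approximate version of \eqref{eq:um}. They also leave open whether it is stable in Meyer's norm, as $P_\alpha$ is (Proposition~\ref{prop:rof}).

\paragraph{Universal reachability} By a \emph{solution} of \eqref{eq:F} we mean a map $u:(0,\infty)\to L^2(\Omega)$ with $u(t)=S_{t-s}u(s)$ for all $0<s<t$. Thus we only consider strong solutions at positive times. We say that $u$ \emph{starts from} $f\in L^2(\Omega)$ if $\norm{u(t)-f}_*\to0$ as $t\to0$. In that case $u(t)\in f-t\partial J(0)$ for all $t$. Our main result shows that, up to closure, there is no other restriction.

\begin{theorem}\label{thm:intro}
Let $d\ge2$. For every $f\in L^2(\Omega)$ and $\alpha>0$, the closure in $L^2(\Omega)$ of
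\[
	\left\{u(\alpha)\,\middle|\,u\text{ is a solution of \eqref{eq:F} starting from }f\right\}
\]
equals $f-\alpha\partial J(0)$.
\end{theorem}

So the ROF model selects the universally minimal element of the ball, while the flow can come arbitrarily close to any element. For instance, every smooth image with mean zero is approached, at any sufficiently late time, by solutions starting from $f=0$. The closure cannot be omitted, since $u(\alpha)$ has bounded variation.

Entire trajectories can be prescribed as well. Theorem~\ref{thm:curves} states that a curve $v:[0,T]\to L^d(\Omega)$ is a uniform $\norm{\cdot}_*$-limit of solutions starting from $v(0)$ if and only if
\[
	\norm{v(t)-v(s)}_*\le\abs{t-s}\quad\text{for all }s,t\in[0,T].
\]
This is an $h$-principle for a convex gradient flow. Constant curves, periodic curves and time-reversed flows all occur as limits.

\paragraph{The threshold for uniqueness} Theorem~\ref{thm:intro} is consistent with the well-posedness of \eqref{eq:F} in $L^2$ and $L^1$ \cite{ABCM,Brezis,LS}, because the new solutions are unbounded in these spaces as $t\to0$. We identify the exact rate. The solutions constructed in Theorem~\ref{thm:main} satisfy
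\begin{equation}\label{eq:rate}
	\norm{u(t)}_{L^1}=\mathcal{O}(1/t)\quad\text{as }t\to0.
\end{equation}
By Theorem~\ref{thm:unique}, the only solution that starts from $f$ and satisfies \eqref{eq:rate} with $o(1/t)$ is $S_tf$. The threshold depends neither on $d\ge2$ nor on $\gamma$. In dimension one uniqueness holds without any growth condition, as it does for the heat equation in all dimensions.

\paragraph{Extinction times} Let $f$ have mean zero. Then $P_\alpha f=0$ exactly when $\alpha\ge\norm{f}_*$. The extinction time $\Text(f)=\inf\{t\ge0\mid S_tf=0\}$ is known to satisfy
\[
	\norm{f}_*\le\Text(f)\le C\norm{f}_{L^d},
\]
with equality on the left when the flow decomposes $f$ into eigenfunctions. See \cite{ACDM,BBCN} and the survey \cite{GKL}. Corollary~\ref{cor:smooth} shows that $\Text(f)/\norm{f}_*$ is unbounded on $C_c^\infty(\Omega)$ for $d\ge2$. In particular, the flow does not inherit \eqref{eq:um} even if it is run longer by a constant factor. The averaging operators of \cite{KSSb,KS} carry this conclusion over to pixel grids (Corollary~\ref{cor:grid}).

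\paragraph{Nested spikes} A tall, narrow spike over a copy of $W$ emits mass at a rate equal to its perimeter, whatever its height. A pit absorbs mass in the same way. Many small spikes or pits can therefore imitate a prescribed source term. In dimension $d\ge2$ they do not obstruct the surrounding flux, which can be led around them.

A spike cannot grow by itself, however. To produce one we begin with a pit over the same set. The pit draws in mass, and this mass is stored in a much finer family of sets inside it. When the finer family releases the mass, the pit turns into a spike. The finer family is produced in the same way at an earlier time, and so on. The $k$-th generation turns at a time of order $1/k$ and has total perimeter of order $k^2$. This leads to \eqref{eq:rate}.

\paragraph{Related constructions} Non-uniqueness caused by a transfer from fine to coarse scales was found for the Navier-Stokes equations by Coiculescu and Palasek \cite{CP}. Solutions emerging from zero in this way appear in \cite{CDP} and, for advection-diffusion equations, in \cite{CL}. In these works the transfer is driven by a transport term, which \eqref{eq:F} does not have. Convex integration yields irregular solutions of certain nonconvex gradient flows, see \cite{GKY}. For \eqref{eq:F} itself, measures as initial data were studied in \cite{AMMC}. We know of no earlier nonzero solution of \eqref{eq:F} starting from zero.

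Several of our tools are borrowed. The explicit field calibrating a Wulff shape is classical \cite{BCN,EO,Meyer}. Lemma~\ref{lem:bypass} is a localized plane wave as used in convex integration \cite{DS}, and the packing in Lemma~\ref{lem:spikes} is modelled on Hashin's coated spheres \cite{Hashin}. Proposition~\ref{prop:error} is an $L^q$ version of error estimates by duality gaps \cite{BE,NSV}.

\paragraph{Outline} Section~\ref{sec:convex} recalls properties of $P_\alpha$ and $S_t$. Section~\ref{sec:error} estimates the distance between approximate and exact solutions. The spatial and temporal parts of the construction occupy Sections~\ref{sec:spikes} and~\ref{sec:time}. Theorem~\ref{thm:intro} and its consequences are proved in Section~\ref{sec:main}, and uniqueness in Section~\ref{sec:unique}. Section~\ref{sec:linear} treats other functionals of linear growth.

\section{Proximal mappings and gradient flows}\label{sec:convex}
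We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$, $\norm{\cdot}_r$ for the norm of $L^r(\Omega)$, and $K=\partial J(0)$. Throughout, $q\in[2,\infty)$ is a fixed exponent.

Since $J$ is the support function of the convex symmetric set $\dv\cB$, we have
\begin{equation}\label{eq:K}
	K=-K=\overline{\dv\cB},\qquad\partial J(u)=\{p\in K\mid\langle p,u\rangle=J(u)\},
\end{equation}
with the closure taken in $L^2(\Omega)$. We use two standard facts about functions of bounded variation, see \cite[Chs.~2, 3]{AFP}. First, by strict approximation and Reshetnyak's continuity theorem, for every $u\in L^2(\Omega)$ with $J(u)<\infty$ there are $u_n\in C^\infty(\overline\Omega)$ such that
\begin{equation}\label{eq:strict}
	u_n\to u\text{ in }L^2(\Omega)\text{ and a.e.,}\qquad\int_\Omega\gamma(\nabla u_n)\,dx=J(u_n)\to J(u).
\end{equation}
Second, the Sobolev-Poincar\'e inequality gives
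\begin{equation}\label{eq:sobolev}
	\norm{g}_*\le C\norm{g}_q\quad\text{if }q\ge d\text{ and }\int_\Omega g\,dx=0.
\end{equation}
Note that $g$ has mean zero whenever $\norm{g}_*<\infty$.

By \cite[Ch.~III]{Brezis} the curve $t\mapsto S_tf$ is continuous on $[0,\infty)$, locally Lipschitz on $(0,\infty)$, and satisfies \eqref{eq:F} for almost every $t$. It belongs to $H^1(0,T;L^2(\Omega))$ if $J(f)<\infty$. Integrating \eqref{eq:F} and using \eqref{eq:K}, we get
\begin{equation}\label{eq:speed}
	S_tf\in f-tK.
\end{equation}
Hence a solution $u$ starts from $f$ if and only if $u(t)\in f-tK$ for all $t>0$.

If $\psi$ is smooth and $0\le\psi'\le1$, then
\[
	J(u-\psi(u-v))+J(v+\psi(u-v))\le J(u)+J(v).
\]
This follows from the convexity of $\gamma$ for smooth $u,v$, and from \eqref{eq:strict} in general. It is the criterion of B\'enilan and Crandall \cite{BC} for complete accretivity of $\partial J$, and it implies
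\begin{equation}\label{eq:contraction}
	\norm{S_tf-S_tg}_r\le\norm{f-g}_r,\qquad1\le r\le\infty.
\end{equation}
Since $S_t0=0$, also $\norm{S_tf}_r\le\norm{f}_r$.

\begin{lemma}\label{lem:dense}
The set $\dv\cB$ is dense in $K\cap L^q(\Omega)$ with respect to $\norm{\cdot}_q$.
\end{lemma}
\begin{proof}
Otherwise the Hahn-Banach theorem gives $p\in K\cap L^q(\Omega)$ and $\zeta\in L^{q'}(\Omega)$ with $\int p\zeta>\sup_{H\in\cB}\int\zeta\dv H$. Truncation does not increase the total variation. So $\langle p,\zeta_n\rangle>J(\zeta_n)$ for a bounded truncation $\zeta_n$ of $\zeta$, which contradicts $p\in K$.
\end{proof}

The next estimate shows that the ROF model is stable in Meyer's norm. Its right-hand side does not involve $\norm{g}_2$.

\begin{proposition}\label{prop:rof}
Let $f,g\in L^2(\Omega)$ and $\norm{f-g}_*\le\alpha/2$. Then
\[
	\norm{P_\alpha f-P_\alpha g}_2^2\le\alpha^{-1}\norm{f}_2^2\,\norm{f-g}_*.
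\]
\end{proposition}
\begin{proof}
Let $u=P_\alpha f$ and $v=P_\alpha g$, so that $f-u\in\alpha\partial J(u)$ and $g-v\in\alpha\partial J(v)$. By \eqref{eq:K},
\[
	\alpha J(u)=\langle f-u,u\rangle\le\tfrac14\norm{f}_2^2,\qquad
	\alpha J(v)=\langle g-v,v\rangle\le\tfrac\alpha2J(v)+\tfrac14\norm{f}_2^2.
\]
Hence $J(u-v)\le\norm{f}_2^2/\alpha$. Monotonicity of $\partial J$ gives $\norm{u-v}_2^2\le\langle f-g,u-v\rangle$, and the claim follows.
\end{proof}

\section{Error bounds for approximate solutions}\label{sec:error}
Let $\Lip$ be the space of Lipschitz functions on $\Omega$. Let $\cZ$ be the set of Lipschitz fields $z:\Omega\to\R^d$ with compact support and $\max\gamma^\circ(z)<1$. Mollification shows that $\dv\cZ\subset K$. Moreover, $\theta\cB\subset\cZ$ for $0<\theta<1$.

\begin{definition}
The \emph{gap} of $w\in\Lip$ and $z\in\cZ$ is the function
\[
	D(w,z)=\gamma(\nabla w)-z\cdot\nabla w.
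\]
A pair of curves $w:I\to\Lip$ and $z:I\to\cZ$ on a compact interval $I$ is \emph{admissible} if $w$ is continuous and piecewise affine and $z$ is piecewise constant, both with finitely many pieces.
\end{definition}

The gap is subadditive and positively homogeneous in $w$, and
\begin{equation}\label{eq:gap}
	0\le D(w,z)\le2\gamma(\nabla w).
\end{equation}

\begin{lemma}\label{lem:key}
Let $p\in\partial J(u)$, $w\in\Lip$ and $z\in\cZ$. If $\psi\in C^1(\R)$ is nondecreasing and $\psi'$ is bounded, then
\[
	\langle p+\dv z,\psi(u-w)\rangle\ge-\int_\Omega\psi'(u-w)D(w,z)\,dx.
\]
\end{lemma}
\begin{proof}
We may assume $\psi'\le1$. Take $u_n$ as in \eqref{eq:strict}, and put $\zeta_n=\psi(u_n-w)$ and $\theta_n=\psi'(u_n-w)$. Then $\nabla(u_n-\zeta_n)=(1-\theta_n)\nabla u_n+\theta_n\nabla w$. Since $\gamma$ is convex and $\gamma(\nabla u_n)\ge z\cdot\nabla u_n$,
\begin{align*}
	\gamma(\nabla(u_n-\zeta_n))&\le\gamma(\nabla u_n)-\theta_nz\cdot\nabla u_n+\theta_n\gamma(\nabla w)\\
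	&=\gamma(\nabla u_n)-z\cdot\nabla\zeta_n+\theta_nD(w,z).
\end{align*}
We integrate and let $n\to\infty$. With $\zeta=\psi(u-w)$, lower semicontinuity of $J$ gives
\[
	J(u-\zeta)\le J(u)+\langle\dv z,\zeta\rangle+\int_\Omega\psi'(u-w)D(w,z)\,dx.
\]
The left-hand side is at least $J(u)-\langle p,\zeta\rangle$.
\end{proof}

\begin{proposition}\label{prop:error}
Let $(w,z)$ be admissible on $[s,t]$ and $C_0=2(q-1)\abs{\Omega}^{1/q}$. Then
\[
	\norm{S_{t-s}w(s)-w(t)}_q\le2\int_s^t\norm{w'-\dv z}_q\,d\tau+\left(C_0\int_s^t\norm{D(w,z)}_q\,d\tau\right)^{1/2}.
\]
\end{proposition}
\begin{proof}
Let $y(\tau)=S_{\tau-s}w(s)-w(\tau)$ and $N=\norm{y}_q$. The function $y$ belongs to $H^1(s,t;L^2(\Omega))$ and is bounded by \eqref{eq:contraction}. So $N^q$ is absolutely continuous, and we can apply Lemma~\ref{lem:key} with a function $\psi$ that equals $\abs{r}^{q-2}r$ on a neighbourhood of the range of $y$. With H\"older's inequality this yields
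\[
	\tfrac1q(N^q)'=\langle y',\psi(y)\rangle\le N^{q-1}\norm{w'-\dv z}_q+(q-1)N^{q-2}\norm{D(w,z)}_{q/2}.
\]
Therefore $(N^2)'\le2N\norm{w'-\dv z}_q+C_0\norm{D(w,z)}_q$ almost everywhere on $\{N>0\}$. Let $M=\max N$. As $N(s)=0$,
\[
	M^2\le2M\int_s^t\norm{w'-\dv z}_q\,d\tau+C_0\int_s^t\norm{D(w,z)}_q\,d\tau.
\]
Solving for $M$ proves the claim.
\end{proof}

\section{Concentration on Wulff shapes}\label{sec:spikes}
In this section and the next, $d\ge2$. We first show how to lead a constant flux around a small set while hardly increasing its norm.

\begin{lemma}\label{lem:bypass}
For every $\delta>0$ there is a $c\in(0,\min\{\delta,1/4\})$ with the following property. For every $a\in W$ there is a divergence-free $Y_a\in C_c^\infty(\operatorname{int}W,\R^d)$ such that
\[
	Y_a=-a\text{ on }2cW,\qquad\gamma^\circ(a+Y_a)\le\gamma^\circ(a)+\delta,\qquad\int_W\abs{Y_a}\,dx\le\delta.
\]
\end{lemma}
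\begin{proof}
Fix $\chi\in C_c^\infty(\operatorname{int}W)$ with $0\le\chi\le1$ and $\chi=1$ near $\frac12W$. For $\lambda>0$ let $\theta\in C^\infty(\R)$ satisfy $\theta(0)=0$ and $\mathbf 1_{[-\lambda,\lambda]}\le\theta'\le\mathbf 1_{[-2\lambda,2\lambda]}$. Since $d\ge2$, there is a unit vector $\nu$ orthogonal to $a$. Put
\[
	\zeta(x)=\chi(x)\theta(\nu\cdot x),\qquad Y_a=(a\cdot\nabla\zeta)\nu-(\nu\cdot\nabla\zeta)a.
\]
Then $\dv Y_a=0$ and
\[
	Y_a=-\chi\,\theta'(\nu\cdot x)\,a+\theta(\nu\cdot x)\big((a\cdot\nabla\chi)\nu-(\nu\cdot\nabla\chi)a\big).
\]
The first term lies on the segment from $0$ to $-a$ and vanishes for $\abs{\nu\cdot x}>2\lambda$. The second is $\mathcal{O}(\lambda)$, uniformly in $x$ and $a$. So both inequalities hold for a small $\lambda$ that is independent of $a$. Finally, $Y_a=-a$ on $\frac12W\cap\{\abs{x}\le\lambda\}$, and this set contains $2cW$ for small $c$.
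\end{proof}

The next lemma replaces a source term $\mu$ by a function $\tilde\mu$ made of narrow spikes and pits. The same $\tilde\mu$ serves finitely many fluxes and signs, and its $L^1$ norm does not exceed that of $\mu$.

\begin{lemma}\label{lem:spikes}
Let $\mu\in\Lip$, $z_1,\dots,z_L\in\cZ$, $\sigma_1,\dots,\sigma_L\in\{-1,1\}$ and $\eps>0$. Then there are $\tilde\mu\in\Lip$ and $\tilde z_1,\dots,\tilde z_L\in\cZ$ such that $\norm{\tilde\mu}_1\le\norm{\mu}_1$ and, for every $l$,
\begin{subequations}\label{eq:spikes}
\begin{gather}
	\norm{\tilde z_l-z_l}_q\le\eps,\label{eq:spikes-a}\\
	\norm{\dv(\tilde z_l-z_l)-\sigma_l(\tilde\mu-\mu)}_q\le\eps,\label{eq:spikes-b}\\
	\norm{D(-\sigma_l\tilde\mu,\tilde z_l)}_q\le\eps.\label{eq:spikes-c}
\end{gather}
\end{subequations}
\end{lemma}
\begin{proof}
We use three parameters $\delta,R,\eta\in(0,1)$, which are chosen small in this order. Constants $C$ may depend on $\Omega$, $\gamma$, $q$, $\mu$ and the $z_l$, but not on the parameters. We require $\gamma^\circ(z_l)\le1-2\delta$ for all $l$, and we take $c$ and $Y_a$ from Lemma~\ref{lem:bypass}.

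\emph{Step 1: the spikes.} By Vitali's covering theorem there are finitely many disjoint sets $B_i=x_i+R_iW\subset\Omega$ with $R_i\le R$ and $\abs{\Omega\setminus\bigcup B_i}\le R$. Write $\varrho_i(x)=\gamma^\circ(x-x_i)$. Let $\mu_i$ be the average of $\mu$ over $B_i$, and define $r_i\ge0$ by
\[
	d\,r_i^{d-1}=\abs{\mu_i}R_i^d.
\]
Then $(r_i/R_i)^{d-1}\le CR$. Since $d\ge2$, we have $r_i<cR_i$ for small $R$. Put
\[
	\Psi(x)=\frac{x}{\max\{1,\gamma^\circ(x)\}^d},\qquad\Psi_i(x)=\sgn(\mu_i)\,\Psi\Big(\frac{x-x_i}{r_i}\Big),
\]
with $\Psi_i=0$ if $\mu_i=0$. The field $\Psi$ is Lipschitz and takes values in $W$. Euler's identity $x\cdot\nabla\gamma^\circ(x)=\gamma^\circ(x)$ gives $\dv\Psi=d\,\mathbf 1_W$. Hence $\dv\Psi_i=\hat\mu$ on $B_i$, where
\[
	\hat\mu=\sum_{\mu_i\ne0}\sgn(\mu_i)\frac{d}{r_i}\mathbf 1_{\{\varrho_i\le r_i\}},\qquad\norm{\hat\mu}_1=\sum_i\abs{\mu_i}\abs{B_i}\le\norm{\mu}_1.
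\]
Moreover,
\begin{equation}\label{eq:tail}
	\Psi_i(x)=\frac{\mu_i}{d}\Big(\frac{R_i}{\varrho_i(x)}\Big)^d(x-x_i)\quad\text{if }\varrho_i(x)>r_i.
\end{equation}

\emph{Step 2: the fluxes.} Fix $l$ and write $z=z_l$, $\sigma=\sigma_l$. On $B_i$ set
\begin{align*}
	V_i(x)&=z(x)+Y_{z(x_i)}\Big(\frac{x-x_i}{R_i}\Big)-\frac{\sigma\mu_i}{d}(x-x_i),\\
	\beta_i&=\min\Big\{1,\Big(\frac{\varrho_i}{cR_i}-1\Big)_+\Big\}.
\end{align*}
Define $\hat z=\sigma\Psi_i+\beta_iV_i$ on $B_i$, and $\hat z=z$ outside $\bigcup B_i$. By \eqref{eq:tail} we have $\hat z=z$ on $\partial B_i$. So $\hat z$ is Lipschitz and has compact support.

Where $\varrho_i\le cR_i$, we have $\hat z=\sigma\Psi_i\in W$. On the rest of $B_i$, formula \eqref{eq:tail} and Lemma~\ref{lem:bypass} give
\begin{equation}\label{eq:size}
	\gamma^\circ(\Psi_i)\le Cc^{1-d}R,\qquad\gamma^\circ(V_i)\le1-\delta+CR.
\end{equation}
Hence $\hat z$ takes values in $W$ if $R$ is small.

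\emph{Step 3: the errors.} The cores $\{\varrho_i\le2cR_i\}$ have total measure at most $C\delta^d$, and $\beta_i=1$ outside them. From \eqref{eq:size} and the $L^1$ bound for $Y_a$ we obtain
\[
	\norm{\hat z-z}_q^q\le C\norm{\hat z-z}_1\le C\delta+Cc^{1-d}R.
\]
Next, on $B_i$,
\[
	\dv(\hat z-z)-\sigma(\hat\mu-\mu_i)=-\dv\big((1-\beta_i)V_i\big).
\]
The right-hand side vanishes outside the core. On the core,
\[
	V_i(x)=z(x)-z(x_i)-\frac{\sigma\mu_i}{d}(x-x_i).
\]
There $\abs{\dv V_i}\le C$, $\abs{V_i}\le CcR_i$ and $\abs{\nabla\beta_i}\le C/(cR_i)$, so the right-hand side is bounded by $C$. Since $\norm{\mu-\sum_i\mu_i\mathbf 1_{B_i}}_q\le CR^{1/q}$, it follows that
\[
	\norm{\dv(\hat z-z)-\sigma(\hat\mu-\mu)}_q\le C\delta^{d/q}+CR^{1/q}.
\]
We fix $\delta$ and then $R$ so that $\hat z$ and $\hat\mu$ satisfy \eqref{eq:spikes-a} and \eqref{eq:spikes-b} with $\eps/2$, for every $l$.

\emph{Step 4: the gap.} Let $\tilde z=(1-\eta)\hat z\in\cZ$. Define $\tilde\mu\in\Lip$ by
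\[
	\tilde\mu=\hat\mu\,\min\Big\{1,\frac{1-\varrho_i/r_i}{\eta}\Big\}\quad\text{on }\{\varrho_i<r_i\},
\]
and $\tilde\mu=0$ elsewhere. This function does not depend on $l$. We have $\abs{\tilde\mu}\le\abs{\hat\mu}$, and $\tilde\mu\to\hat\mu$ in $L^q(\Omega)$ as $\eta\to0$. So $\norm{\tilde\mu}_1\le\norm{\mu}_1$, and \eqref{eq:spikes-a} and \eqref{eq:spikes-b} hold for small $\eta$.

The gradient of $\tilde\mu$ vanishes outside the shells $\{1-\eta<\varrho_i/r_i<1\}$. On such a shell, with $s_i=\sigma\sgn\mu_i$,
\[
	\nabla(-\sigma\tilde\mu)=\frac{s_id}{\eta r_i^2}\nabla\varrho_i,\qquad\tilde z=(1-\eta)s_i\frac{x-x_i}{r_i}.
\]
Since $\gamma(\nabla\varrho_i)=1$ and $(x-x_i)\cdot\nabla\varrho_i=\varrho_i$ almost everywhere,
\[
	D(-\sigma\tilde\mu,\tilde z)=\frac{d}{\eta r_i^2}\Big(1-(1-\eta)\frac{\varrho_i}{r_i}\Big)\le\frac{2d}{r_i^2}.
\]
This bound is independent of $\eta$, and the measure of the finitely many shells tends to zero with $\eta$. This proves \eqref{eq:spikes-c}.
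\end{proof}

\section{Refinement towards the initial time}\label{sec:time}
A set that absorbs mass at unit rate until time $a$, and then releases it at unit rate, contains at time $t$ the mass
\[
	\Lambda_a(t)=(a-\abs{t-a})_+.
\]
We need two elementary facts about these functions.

\begin{lemma}\label{lem:tent}
Let $b>0$ and let $k\ge2$ be an integer. The function
\[
	\kappa_{b,k}=\Lambda_{b/k}-\frac{k+1}{k-1}\Lambda_{b/(k+1)}
\]
vanishes outside $(0,2b/k)$. It satisfies $\abs{\kappa_{b,k}}\le2b/(k^2-1)$, and $\kappa_{b,k}=-\abs{\kappa_{b,k}}\Lambda_{b/k}'$ almost everywhere.
\end{lemma}
\begin{proof}
The function is piecewise affine with nodes
\[
	0<\frac{b}{k+1}<\frac bk<\frac{2b}{k+1}<\frac{2b}{k}.
\]
Its values there are $0$, $-\frac{2b}{k^2-1}$, $0$, $\frac{2b}{k(k+1)}$ and $0$.
\end{proof}

\begin{lemma}\label{lem:start}
Let $f_0,g_0\in\Lip$ and $T,\eps>0$. There are $b_1,\dots,b_N\in(0,T]$, $\mu_1,\dots,\mu_N\in\Lip$ and a continuous, piecewise affine $w:[0,T]\to\Lip$ such that
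\[
	f_0+\frac tT(g_0-f_0)=w(t)+\sum_{j=1}^N\Lambda_{b_j/2}(t)\mu_j\quad\text{on }[0,T]
\]
and $\int_0^T\norm{\gamma(\nabla w)}_q\,dt<\eps$. In particular, $w(0)=f_0$ and $w(T)=g_0$.
\end{lemma}
\begin{proof}
Write $\ell_a(t)=(1-t/a)_+$. For $0<b<T$ put $f_2=-\frac{b}{T-b}g_0$ and $f_1=f_0-f_2$. Comparing values at $t=0,b,T$ shows that
\[
	f_0+\frac tT(g_0-f_0)=\frac{(t-b)_+}{T-b}g_0+\ell_T(t)f_1+\ell_b(t)f_2.
\]
Since $\ell_a-\ell_{a/2}=\Lambda_{a/2}/a$, the difference $\ell_a-\ell_{a/2^n}$ is a linear combination of $\Lambda_{a/2},\dots,\Lambda_{a/2^n}$. We therefore obtain the required decomposition with
\[
	w(t)=\frac{(t-b)_+}{T-b}g_0+\ell_{T/2^n}(t)f_1+\ell_{b/2^n}(t)f_2.
\]
The integral in question is at most
\[
	(T-b)\norm{\gamma(\nabla g_0)}_q+2^{-n}T\big(\norm{\gamma(\nabla f_1)}_q+\norm{\gamma(\nabla f_2)}_q\big).
\]
It remains to choose $b$ close to $T$ and then $n$ large.
\end{proof}

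We can now construct an approximate solution on $(0,T]$.

\begin{proposition}\label{prop:cascade}
Let $f_0\in\Lip$, let $m\in\cZ$ be smooth, and let $T,\eps>0$. There is a pair $(w,z)$ on $(0,T]$, admissible on $[s,T]$ for every $s\in(0,T)$, with the following properties.
\begin{enumerate}
	\item $w(T)=f_0+T\dv m$.
	\item $\norm{w'-\dv z}_q\le\eps$ for almost every $t$, and $\int_0^T\norm{D(w,z)}_q\,dt\le\eps$.
	\item For every $s\in(0,T]$, the $L^q$ distance from $w(s)$ to $f_0-sK$ is at most $\eps s$.
	\item $\sup_{0<t\le T}t\norm{w(t)}_1<\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:start} to $f_0$, $g_0=f_0+T\dv m$ and $\eps/2$. Call the resulting curve $w_2$, and put $z_2=m$ and $\mu_{j,2}=\mu_j$. For every $k\ge2$ we construct an admissible pair $(w_k,z_k)$ on $[0,T]$ and a remainder
\[
	h_k(t)=\sum_{j=1}^N\Lambda_{b_j/k}(t)\mu_{j,k},\qquad\mu_{j,k}\in\Lip,
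\]
such that $w_k(0)=f_0$, $w_k(T)=g_0$ and
\begin{subequations}\label{eq:ind}
\begin{gather}
	\operatorname*{ess\,sup}_{0<t<T}\norm{(w_k+h_k)'-\dv z_k}_q<\eps,\label{eq:ind-a}\\
	\int_0^T\norm{D(w_k,z_k)}_q\,dt<\eps,\label{eq:ind-b}\\
	\norm{\mu_{j,k}}_1\le\frac{k(k-1)}{2}\norm{\mu_j}_1.\label{eq:ind-c}
\end{gather}
\end{subequations}
For $k=2$ the left-hand side of \eqref{eq:ind-a} is zero, and \eqref{eq:ind-b} follows from \eqref{eq:gap}.

To pass from $k$ to $k+1$ we replace the $N$ summands of $h_k$ one at a time. Let $(w,z,h)$ be the current triple. Assume that it satisfies \eqref{eq:ind-a} and \eqref{eq:ind-b}, and let $\Lambda_{b/k}\mu$, with $b=b_j$ and $\mu=\mu_{j,k}$, be the next summand. Divide $(0,2b/k)$ into finitely many intervals $I_l$ on which $z$ and $\Lambda_{b/k}'$ are constant. Apply Lemma~\ref{lem:spikes}, with a tolerance $\eps'$, to $\mu$, the fields $z|_{I_l}$ and the signs $\sigma_l=\Lambda_{b/k}'|_{I_l}$. Let $\tilde z$ equal the $l$-th new field on $I_l$, and let $\tilde z=z$ for $t\ge2b/k$. Set
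\[
	\tilde w=w+\kappa_{b,k}\,\tilde\mu,\qquad\tilde h=h-\Lambda_{b/k}\,\mu+\Lambda_{b/(k+1)}\,\mu_{j,k+1},
\]
where $\mu_{j,k+1}=\frac{k+1}{k-1}\tilde\mu$. Then $\tilde w+\tilde h=w+h+\Lambda_{b/k}(\tilde\mu-\mu)$. So on $I_l$ the function inside the norm in \eqref{eq:ind-a} changes by
\[
	\sigma_l(\tilde\mu-\mu)-\dv(\tilde z-z),
\]
whose $L^q$ norm is at most $\eps'$. By Lemma~\ref{lem:tent} we have $\kappa_{b,k}\tilde\mu=\abs{\kappa_{b,k}}(-\sigma_l\tilde\mu)$ on $I_l$. Therefore
\begin{equation}\label{eq:gapstep}
	D(\tilde w,\tilde z)\le D(w,z)+\abs{\nabla w}\abs{\tilde z-z}+\abs{\kappa_{b,k}}D(-\sigma_l\tilde\mu,\tilde z).
\end{equation}
The function $\nabla w$ is bounded on $\Omega\times[0,T]$ and does not depend on $\eps'$. By \eqref{eq:spikes}, the strict inequalities \eqref{eq:ind-a} and \eqref{eq:ind-b} are thus preserved if $\eps'$ is small. The values of $w$ at $0$ and $T$ are unchanged. Finally, $\norm{\tilde\mu}_1\le\norm{\mu}_1$ gives \eqref{eq:ind-c} for $k+1$. After $N$ replacements the induction step is complete.

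On $(2T/k,T]$ we have $h_k=0$ and $(w_{k+1},z_{k+1})=(w_k,z_k)$. We may therefore define $(w,z)$ on $(0,T]$ by letting it equal $(w_k,z_k)$ on $(2T/k,T]$. Items 1 and 2 are immediate. If $2T/k<s$, then
\[
	w(s)=f_0+\int_0^s\dv z_k\,dt+\int_0^s\big((w_k+h_k)'-\dv z_k\big)\,dt.
\]
The first integral belongs to $sK=-sK$, so item 3 follows from \eqref{eq:ind-a}.

For item 4 put $A=\sum_j\norm{\mu_j}_1$. By Lemma~\ref{lem:tent} and \eqref{eq:ind-c},
\[
	\norm{w_{k+1}(t)-w_k(t)}_1\le\frac{2T}{k^2-1}\cdot\frac{k(k-1)}{2}A\le TA.
\]
The left-hand side vanishes unless $k<2T/t$. Hence $\norm{w(t)}_1\le\norm{w_2(t)}_1+2T^2A/t$.
\end{proof}

\section{Universal reachability of the total variation flow}\label{sec:main}
In view of \eqref{eq:speed} and the closedness of $K$, Theorem~\ref{thm:intro} follows from the case $q=2$ of the next result.

\begin{theorem}[Reachability]\label{thm:main}
Let $d\ge2$, $2\le q<\infty$ and $T>0$. Let $f,g\in L^q(\Omega)$ satisfy $g\in f-T\partial J(0)$. For every $\eps>0$ there is a solution $u:(0,\infty)\to L^q(\Omega)$ of \eqref{eq:F}, starting from $f$, such that
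\[
	\norm{u(T)-g}_q\le\eps\qquad\text{and}\qquad\sup_{0<t\le T}t\norm{u(t)}_1<\infty.
\]
\end{theorem}
\begin{proof}
Let $\delta>0$. Write $f=f_0+e$ with $f_0\in\Lip$ and $\norm{e}_q\le\delta$. By Lemma~\ref{lem:dense} there is a smooth $m\in\cZ$ with $\norm{f+T\dv m-g}_q\le\delta$. Let $(w,z)$ be given by Proposition~\ref{prop:cascade} with tolerance $\delta$. For $0<s<T$ define
\[
	u_s(t)=S_{t-s}(w(s)+e),\qquad t\ge s.
\]
For any $\tilde e\in\Lip$ we can apply Proposition~\ref{prop:error} to the pair $(w+\tilde e,z)$. Together with \eqref{eq:contraction} and \eqref{eq:gap} this gives, for $s\le t\le T$,
\begin{multline*}
	\norm{u_s(t)-w(t)-e}_q\le2\norm{e-\tilde e}_q+2\delta t\\
	+\left(C_0\int_0^t\norm{D(w,z)}_q\,d\tau+2C_0t\norm{\gamma(\nabla\tilde e)}_q\right)^{1/2}.
\end{multline*}
Let $\omega(t)$ be the infimum of the right-hand side over $\tilde e$. The function $\norm{D(w,z)}_q$ is integrable and $\Lip$ is dense in $L^q(\Omega)$, so $\omega(t)\to0$ as $t\to0$. The choice $\tilde e=0$ shows that
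\begin{equation}\label{eq:omega}
	\omega(t)\le2\delta(1+T)+\sqrt{C_0\delta}.
\end{equation}

For $s<s'<T$ and $t\ge s'$, inequality \eqref{eq:contraction} yields
\[
	\norm{u_s(t)-u_{s'}(t)}_q\le\norm{u_s(s')-w(s')-e}_q\le\omega(s').
\]
Hence $u(t)=\lim_{s\to0}u_s(t)$ exists in $L^q(\Omega)$ for every $t>0$. By continuity of the maps $S_t$, the limit is a solution. It satisfies
\[
	\norm{u(t)-w(t)-e}_q\le\omega(t),\qquad0<t\le T.
\]
The bound on $t\norm{u(t)}_1$ now follows from item 4 of Proposition~\ref{prop:cascade}. Item 1 gives $\norm{u(T)-g}_q\le\omega(T)+\delta$. By \eqref{eq:omega} this is at most $\eps$ if $\delta$ is small.

It remains to identify the initial value. By \eqref{eq:speed} and item 3, $u_s(t)$ lies within $L^q$ distance $\delta s$ of
\[
	f-sK-(t-s)K=f-tK.
\]
Letting $s\to0$, we obtain $u(t)\in f-tK$. Thus $u$ starts from $f$.
\end{proof}

\begin{theorem}[Approximation of curves]\label{thm:curves}
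Let $2\le d\le q<\infty$ and $v:[0,T]\to L^q(\Omega)$. The following statements are equivalent.
\begin{enumerate}
	\item $\norm{v(t)-v(s)}_*\le\abs{t-s}$ for all $s,t\in[0,T]$.
	\item For every $\eps>0$ there is a solution $u$ of \eqref{eq:F}, starting from $v(0)$, with $\norm{u(t)-v(t)}_*\le\eps$ for all $t\in(0,T]$.
\end{enumerate}
The solutions in the second statement can be chosen to satisfy \eqref{eq:rate}.
\end{theorem}
\begin{proof}
The second statement implies the first because of \eqref{eq:speed}. Conversely, assume the first. Replacing $v$ by $v(0)+\theta(v-v(0))$ with $0<\theta<1$ changes it by at most $(1-\theta)T$ in $\norm{\cdot}_*$. So we may assume that $v$ is $\theta$-Lipschitz for some $\theta\in(0,1)$.

Let $N\in\mathbb{N}$ and $\delta>0$. Put $\tau=T/N$, $\tau'=(1-\theta)\tau$ and $v_j=v(j\tau)$. Beginning with $g_N=v_N$, we construct $g_N,\dots,g_1\in L^q(\Omega)$ with $\norm{g_j-v_j}_*\le\tau'$. Given $g_j$, we have $\norm{g_j-v_{j-1}}_*\le\tau$. If $j\ge2$, we apply Theorem~\ref{thm:main} with initial value $v_{j-1}$, target $g_j$, time $\tau+\tau'$ and tolerance $\delta$. Let $g_{j-1}$ be the value of the resulting solution at time $\tau'$. Then
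\[
	\norm{g_{j-1}-v_{j-1}}_*\le\tau',\qquad\norm{S_\tau g_{j-1}-g_j}_q\le\delta.
\]
For $j=1$ we apply Theorem~\ref{thm:main} with time $\tau$. This gives a solution $u$ that starts from $v(0)$ and satisfies \eqref{eq:rate} and $\norm{u(\tau)-g_1}_q\le\delta$.

By \eqref{eq:contraction} and induction, $\norm{u(j\tau)-g_j}_q\le j\delta$ for $1\le j\le N$. All these functions have the same mean as $v(0)$, so \eqref{eq:sobolev} applies to the differences. Since $u$ and $v$ are $1$-Lipschitz in $\norm{\cdot}_*$,
\[
	\norm{u(t)-v(t)}_*\le2\tau+\tau'+CN\delta,\qquad0<t\le T.
\]
Choose $N$ large and then $\delta$ small.
\end{proof}

The next two corollaries concern the semigroup itself and involve no singular initial behaviour. The first should be compared with Proposition~\ref{prop:rof}.

\begin{corollary}\label{cor:smooth}
Let $d\ge2$, $T>0$, $f\in L^2(\Omega)$ and $g\in f-T\partial J(0)$. For every $\eps>0$ there is an $e\in C_c^\infty(\Omega)$ such that
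\[
	\norm{e}_*\le\eps\qquad\text{and}\qquad\norm{S_T(f+e)-g}_2\le\eps.
\]
In particular, for every $\eps>0$ there is an $e\in C_c^\infty(\Omega)$ with $P_\eps e=0$ and $\Text(e)>1$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives a solution $u$ starting from $f$ with $\norm{u(T+\eps)-g}_2\le\eps/2$. Since $u(\eps)-f\in\eps K$, there is an $e\in\eps\dv\cB$ with $\norm{u(\eps)-f-e}_2\le\eps/2$. Now use \eqref{eq:contraction}. For the last claim take $f=0$, $T=1$ and $g\in K$ with $\norm{g}_2>\eps$. Such a $g$ exists because $\dv\cB$ is unbounded.
\end{proof}

Now let $\Omega=(0,1)^d$ and $\gamma=\abs{\cdot}_1$. Let $PCR_n$ be the space of functions that are constant on the cubes of the Cartesian grid with mesh size $1/n$, and let $A_n$ be the orthogonal projector onto it. We have
\begin{equation}\label{eq:pcr}
	A_nK\subset K,\qquad P_\alpha(PCR_n)\subset PCR_n,
\end{equation}
see \cite{KSSb} and \cite[Thms.~4.4, 5.1]{KS}. By the exponential formula $S_t=\lim_kP_{t/k}^k$, the flow also preserves $PCR_n$. On this space $P_\alpha$ and $S_t$ are therefore the ROF filter and the total variation flow of the grid graph, with the weights of \cite[Def.~8.1]{KS}. On every graph the ROF minimizer becomes constant no later than the flow \cite[Prop.~5.1]{KSSa}. On pixel grids there is no converse that is uniform in the resolution.

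\begin{corollary}\label{cor:grid}
Let $d\ge2$, $\Omega=(0,1)^d$ and $\gamma=\abs{\cdot}_1$. Then
\[
	\sup\left\{\frac{\Text(f)}{\norm{f}_*}\,\middle|\,f\in PCR_n\setminus\{0\},\ \int_\Omega f\,dx=0\right\}\to\infty\quad\text{as }n\to\infty.
\]
\end{corollary}
\begin{proof}
Take $e$ from Corollary~\ref{cor:smooth} with $\norm{e}_*\le\eps$ and $S_1e\ne0$. By \eqref{eq:pcr}, $\norm{A_ne}_*\le\eps$. Since $A_ne\to e$ in $L^2(\Omega)$, we have $S_1A_ne\ne0$ for all large $n$. For these $n$ the supremum is at least $1/\eps$.
\end{proof}

The proof gives no rate in $n$, and we leave the order of growth open.

\section{The threshold for uniqueness}\label{sec:unique}
Taking $w=0$ in Lemma~\ref{lem:key} and using \eqref{eq:K}, we find that
\begin{equation}\label{eq:um-diff}
	\langle p,\psi(u)\rangle\ge\langle\bar p,\psi(u)\rangle\quad\text{for all }p\in\partial J(u),\ \bar p\in K.
\end{equation}
For $u=P_\alpha f$ and $\psi=\varphi'$ this is the first-order condition behind \eqref{eq:um}. Along the flow it yields a monotonicity formula.

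\begin{theorem}[Uniqueness]\label{thm:unique}
Let $u$ be a solution of \eqref{eq:F} starting from $f\in L^2(\Omega)$. Suppose that $d=1$ or that
\begin{equation}\label{eq:small}
	\liminf_{t\to0}t\norm{u(t)}_1=0.
\end{equation}
Then $u(t)=S_tf$ for all $t>0$.
\end{theorem}
\begin{proof}
If $d=1$, then $S_t=P_t$, as recalled in Section~\ref{sec:intro}. By Proposition~\ref{prop:rof}, $u(t+s)=P_tu(s)\to P_tf=S_tf$ as $s\to0$. The claim follows from the continuity of $u$ at $t$.

Now assume \eqref{eq:small}. For $n\in\mathbb{N}$ let $\varphi_n(r)=n\sqrt{n^2+r^2}-n^2$. These functions are smooth and convex with bounded second derivative. They satisfy $0\le\varphi_n(r)\le n\abs{r}$ and increase to $r^2/2$. We apply \eqref{eq:um-diff} with $\psi=\varphi_n'$, $p=-u'(t)$ and $\bar p=(u(t)-f)/t$. For almost every $t$ we obtain
\[
	\frac{d}{dt}\int_\Omega\varphi_n(u)\,dx\le-\frac1t\langle u-f,\varphi_n'(u)\rangle\le-\frac1t\int_\Omega\big(\varphi_n(u)-\varphi_n(f)\big)\,dx.
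\]
So $t\int_\Omega(\varphi_n(u(t))-\varphi_n(f))\,dx$ is nonincreasing. For $0<s<t$ it follows that
\[
	t\int_\Omega\big(\varphi_n(u(t))-\varphi_n(f)\big)\,dx\le ns\norm{u(s)}_1.
\]
By \eqref{eq:small} the left-hand side is nonpositive. Letting $n\to\infty$ gives $\norm{u(t)}_2\le\norm{f}_2$ for all $t$.

For smooth $\zeta$ we have $\abs{\langle u(t)-f,\zeta\rangle}\le tJ(\zeta)$. Hence $u(t)$ converges to $f$ weakly in $L^2(\Omega)$ as $t\to0$, and by the bound on the norms also strongly. Therefore $u(t)=\lim_{s\to0}S_{t-s}u(s)=S_tf$.
\end{proof}

\begin{remark}
Condition \eqref{eq:small} holds if $u$ is integrable on $\Omega\times(0,1)$. By Theorem~\ref{thm:main}, uniqueness fails for every $f\in L^2(\Omega)$ and every $d\ge2$ if $t\mapsto\norm{u(t)}_1$ is only required to lie in weak $L^1(0,1)$. A small constant in \eqref{eq:rate} does not help either. If $u$ is a nonzero solution starting from zero, then so is $\lambda u(t/\lambda)$, and $\limsup_{t\to0}t\norm{u(t)}_1$ is multiplied by $\lambda^2$.
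\end{remark}

\section{Functionals of linear growth}\label{sec:linear}
Finally we show that smoothing the total variation near $\nabla u=0$ does not restore uniqueness. Let $\Phi:\R^d\to\R$ be convex and let $\Phi-\gamma$ be bounded. For $\gamma=\abs{\cdot}_2$, examples are the Huber function and the area integrand $\sqrt{1+\abs{\xi}^2}$. The conjugate $\Phi^*$ is infinite outside $W$, bounded on $W$ and continuous in its interior. Consequently
\begin{equation}\label{eq:lipPhi}
	\Phi(\xi+\xi')\le\Phi(\xi)+\gamma(\xi').
\end{equation}
For $u\in L^2(\Omega)$ define
\[
	E(u)=\sup_{z\in\cZ}\left\{-\langle u,\dv z\rangle-\int_\Omega\Phi^*(z)\,dx\right\}.
\]
By mollification it suffices to take smooth $z$. It is classical that $E$ is the lower semicontinuous envelope in $L^2(\Omega)$ of the functional $w\mapsto\int_\Omega\Phi(\nabla w)\,dx$ on $\Lip$, see \cite{DT} and \cite[Ch.~5]{AFP}.

\begin{theorem}\label{thm:linear}
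Theorem~\ref{thm:intro}, and Theorem~\ref{thm:main} with $q=2$, remain true if \eqref{eq:F} is replaced by $u'\in-\partial E(u)$. The set $\partial J(0)$ in their statements is unchanged.
\end{theorem}
\begin{proof}
By \eqref{eq:lipPhi} and \eqref{eq:strict} we have $E(u+\zeta)\le E(u)+J(\zeta)$. Hence $\partial E(u)\subset K$, and the semigroup of $E$ satisfies \eqref{eq:speed}. It also satisfies \eqref{eq:contraction} for $r=2$. We replace the gap by
\[
	D_\Phi(w,z)=\Phi(\nabla w)+\Phi^*(z)-z\cdot\nabla w\ge0.
\]
If $p\in\partial E(u)$, then
\[
	\langle p+\dv z,u-w\rangle\ge E(u)-E(w)+\langle\dv z,u-w\rangle\ge-\norm{D_\Phi(w,z)}_1.
\]
So Proposition~\ref{prop:error} holds for $q=2$ with $2\norm{D_\Phi(w,z)}_1$ in place of $C_0\norm{D(w,z)}_2$. Moreover, \eqref{eq:lipPhi} gives
\begin{equation}\label{eq:gapPhi}
	D_\Phi(w+\bar w,z)\le D_\Phi(w,z)+D(\bar w,z).
\end{equation}

The field $m$ has to be chosen with more care. We claim that for $p\in K$ and $\delta'>0$ there are $w_*\in\Lip$ and a smooth $m\in\cZ$ with
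\begin{equation}\label{eq:wstar}
	\norm{p+\dv m}_2<\delta',\qquad\norm{D_\Phi(w_*,m)}_1<\delta'.
\end{equation}
Let $\Gamma(p)$ be the infimum of $\int\Phi^*(m)$ over all smooth $m\in\cZ$ with $-\dv m=p$. The functional $\Gamma$ is convex. It is bounded on its domain, which is dense in $K$, and $\Gamma^*=E$. Thus $E^*$ is the lower semicontinuous envelope of $\Gamma$ and is finite on $K$. Choose smooth $m_n\in\cZ$ with $-\dv m_n\to p$ in $L^2(\Omega)$ and $\int\Phi^*(m_n)\to E^*(p)$. Choose $w_*\in\Lip$ with $\langle p,w_*\rangle-\int\Phi(\nabla w_*)>E^*(p)-\delta'$. Then $m=m_n$ satisfies \eqref{eq:wstar} for large $n$.

We use \eqref{eq:wstar} with $p=(f-g)/T$ and repeat the proof of Proposition~\ref{prop:cascade}, with $\norm{D_\Phi}_1$ in \eqref{eq:ind-b}. To begin the induction, apply Lemma~\ref{lem:start} to $f_0-w_*$ and $g_0-w_*$, and let $w_2$ be the resulting curve plus $w_*$. By \eqref{eq:gapPhi}, \eqref{eq:wstar} and \eqref{eq:gap}, the integral $\int_0^T\norm{D_\Phi(w_2,m)}_1\,dt$ can be made arbitrarily small. In the induction step, \eqref{eq:gapstep} becomes
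\begin{multline*}
	D_\Phi(\tilde w,\tilde z)\le D_\Phi(w,z)+\abs{\nabla w}\abs{\tilde z-z}+\abs{\Phi^*(\tilde z)-\Phi^*(z)}\\
	+\abs{\kappa_{b,k}}D(-\sigma_l\tilde\mu,\tilde z).
\end{multline*}
The additional term tends to zero in $L^1$ as $\eps'\to0$, because $\Phi^*$ is bounded on $W$ and continuous at the values of $z$. The rest of that proof is unchanged. The proof of Theorem~\ref{thm:main} then applies, with \eqref{eq:gapPhi} used to estimate the gap of $(w+\tilde e,z)$.
\end{proof}

\begin{remark}
In particular, the Neumann problem for
\[
	\partial_tu=\dv\frac{\nabla u}{\sqrt{1+\abs{\nabla u}^2}}
\]
has nonzero solutions starting from zero in every dimension $d\ge2$. For $d=q=2$ the proof of Theorem~\ref{thm:curves} also carries over to the flow of $E$.
\end{remark}

\end{document}
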